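# Polynomial-Time Learning of Simple Context-Free Tree Grammars from Sentential Forms, and of Unconstrained Tree Adjoining Grammars from Derived Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that non-erasing simple context-free tree grammars of any fixed rank can be learned in polynomial time from their sentential forms, with no distributional condition and no restriction on ambiguity. Suppose that a derivation rewrites a uniformly chosen nonterminal at each step, stops with probability δ before each step, and reveals only the tree it has reached. From independent trees of this kind, our learner finds a weighted grammar whose distribution is within expected total variation distance ε of the target's. Its expected running time is polynomial in the size of the target, 1/δ and 1/ε. Grammars without chain rules are also exactly learnable from equivalence queries and membership queries on sentential forms. In a tree adjoining grammar without adjoining constraints or substitution, the sentential forms are just the derived trees. This entire class is therefore learnable in polynomial time from queries about derived trees, and from a treebank sampled by the process above.

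## 1 Introduction

Grammatical inference asks which grammars can be recovered from partial information about their languages, and at what cost. Beyond the regular languages, many of the positive answers come from *distributional learning* [1, 2]. Kasprzik and Yoshinaka [3] carried this method over to *simple context-free tree grammars* (SCFTGs). They learn substitutable SCFTGs from positive data, and SCFTGs with the finite environment property from positive data and membership queries. Later work has reached certain copying grammars [4] and graph grammars [5]. These results all need a condition that allows a nonterminal to be recognized from a few substructures or environments.

The application proposed at the end of [3] is to learn *tree adjoining grammars* (TAGs), eventually by probabilistic methods from a treebank. A treebank displays the derivations of a context-free grammar, but it does not display those of a TAG. Adjunction cuts elementary trees into pieces, and one derived tree may have exponentially many derivations. Even very restricted classes of TAGs are not identifiable in the limit from derived trees [6]. The closest positive result is Clark's estimator for probabilistic tree grammars equivalent to TAGs [7], which builds on work of Clark and Fijalkow [8]. It recovers the target's parameters, but it requires anchoring and restrictions on ambiguity, and its guarantee is asymptotic.

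We use a different property of TAGs. In the original definition of Joshi, Levy and Takahashi [9], which has neither adjoining constraints nor substitution, every intermediate stage of a derivation is itself a derived tree. We show that access to intermediate stages is enough for efficient learning, even if the learner never sees two stages of the same derivation. Our results concern non-erasing SCFTGs of a fixed rank over known terminal and nonterminal alphabets.

- **Positive examples.** Let derivations rewrite a uniformly chosen nonterminal at each step and stop with probability δ before each step. For *every* weighted grammar, the resulting distribution is learnable to accuracy ε in expected time polynomial in the grammar size, 1/δ and 1/ε (Theorem 1). Rules may be arbitrarily large and have arbitrarily small probabilities. For small δ the learner also recovers the ordinary distribution on terminal trees (Corollary 1).
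- **Queries.** Every grammar without chain rules is exactly learnable in polynomial time from equivalence queries and membership queries on sentential forms (Theorem 2).
- **TAGs.** Both results apply to all TAGs in the sense of [9], with derived trees as the only data (Theorem 3). If each elementary tree has exactly one word and each step adjoins one, then any length distribution that gives non-negligible weight to all lengths up to *L* suffices to learn those lengths (Theorem 4).

Some information beyond terminal trees is necessary for arbitrary SCFTGs. Under standard hardness assumptions, even probabilistic automata cannot be learned from random strings [10], and nondeterministic automata cannot be learned from queries [11]. Earlier learners for whole formalisms receive the shape of each derivation [12, 13], or ask what individual nonterminals derive and bound the number of nonterminals per rule [14]. A sentential form carries no derivation history. For a string grammar it is a plain string of terminals and nonterminals.

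The main step is an inequality. The target distribution is the fixed point of a map that is affine in the rule probabilities and contracts relative entropy. It follows that a statistic of the *last* derivation step, computed under the current hypothesis, points towards the target whenever that hypothesis is wrong. Online gradient ascent [15] on this statistic therefore succeeds, although the log-likelihood is in general not concave. Markov chains with restarts have been used as statistical models by Steinhardt and Liang [16], who train them with the gradient of the likelihood. Our query learner treats negative counterexamples by Shapiro's contradiction backtracing [17], as does Angluin's [14].

Organization of the paper: Section 2 defines grammars and random derivations. Section 3 shows how to compute the probability of a sentential form, presents the two learners, and applies them to TAGs. Section 4 discusses the limits of the results.

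## 2 Preliminaries

### 2.1 Trees and Substitutions

We follow the terminology of [3]. Fix $r\ge1$; the degrees of our polynomials may depend on $r$. Let $V$ be a finite ranked alphabet with all ranks at most $r$.

A *term* is built from $V$ and the variables $x_1,\dots,x_r$, with no variable repeated. Its *size* $|u|$ is its number of nodes labelled in $V$. An *$m$-stub* is a term whose variables are exactly $x_1,\dots,x_m$, in any order. A *tree* is a $0$-stub. We identify a symbol $f$ of rank $m$ with the stub $f(x_1,\dots,x_m)$. For a $k$-stub $u_0$, we write $u_0[u_1,\dots,u_k]$ for the result of substituting $u_i$ for $x_i$.

An *$m$-environment* $e$ is a tree with exactly one occurrence of an extra symbol of rank $m$. Replacing that symbol by an $m$-stub $s$ gives a tree $t=e\odot s$, and we call $s$ a *substub* of $t$. Such a decomposition is determined by $m+1$ nodes of $t$, namely the root of $s$ and the roots of its arguments. Hence $t$ has at most $(r+1)|t|^{r+1}$ decompositions, and they can be listed in polynomial time.

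### 2.2 Grammars and Sentential Forms

**Definition 1.** A *grammar* (a non-erasing $r$-SCFTG) is a tuple $G=\langle\Sigma,N,I,R\rangle$ such that

- $V$ is the disjoint union of the terminals $\Sigma$ and the nonterminals $N$,
- $I$ is a finite set of *initial trees* over $V$, and
- $R$ is a finite set of *rules* $A\to s$, where $A\in N$ has some rank $m$ and $s$ is an $m$-stub with $|s|\ge1$.

A rule $A\to s$ permits the steps $e\odot A\Rightarrow e\odot s$. The trees derivable from $I$ are the *sentential forms*, and they form the set $\mathcal S(G)$. Let $\nu(t)$ be the number of nonterminal nodes of $t$. We call $t$ *final* if $\nu(t)=0$. The language $\mathcal L(G)$ consists of the final sentential forms.

A *chain rule* is a rule whose right-hand side has size one and is labelled by a nonterminal. The chain rule $A\to A$ is called *idle*. No step decreases the size of a tree. Every step by a non-chain rule strictly increases the *potential* $2|t|-\nu(t)$, which is the size plus the number of terminal nodes.

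The size $\|G\|$ is $|V|$ plus the total size of the initial trees and of the right-hand sides of the non-idle rules. Definition 1 includes the normal form used in [3], which has no chain rules. It also includes context-free string grammars without empty right-hand sides, by reading strings as monadic trees with an end marker. Sets of sentential forms are the languages of *pure* grammars in the sense of [18].

**Example 1.** Let $h$ be a nonterminal of rank 3. Take the initial tree $g(a,h(b,f,c),d)$ and the single rule
$$h\to g(a,h(b,g(x_1,x_2,x_3),c),d).$$
The sentential forms make up exactly the language of Example 3 in [3].

### 2.3 Random Derivations

**Definition 2.** A *weighted grammar* is a grammar together with a probability distribution $\alpha$ on $I$ and, for each $A\in N$, a probability distribution $p$ on the rules with left-hand side $A$.

The Markov kernel $K$ leaves final trees unchanged. In any other tree, it chooses a nonterminal node uniformly and applies a rule drawn from $p$ for that node's label. A *run* with stopping probability $\delta$ draws an initial tree from $\alpha$ and takes $J$ steps of $K$. Here $J$ is independent of all other choices and $\Pr[J=j]=\delta(1-\delta)^j$ for $j\ge0$. The last tree of the run has distribution
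$$P_{G,\delta}=\sum_{j\ge0}\delta(1-\delta)^j\,\alpha K^j .$$

Idle rules allow different labels to be rewritten at different rates. The distribution $P_{G,\delta}$ is a fixed point of the map
$$\Phi_G(Q)=\delta\alpha+(1-\delta)QK. \tag{1}$$
It is the only one, since $\Phi_G$ contracts $\ell_1$-distances. For a rule $\rho=(A\to s)$ put
$$F_\rho(Q,t)=\sum_{e\,:\,e\odot s=t}\frac{Q(e\odot A)}{\nu(e\odot A)} .$$
Writing $[\cdot]$ for the indicator of a condition, we have
$$\Phi_G(Q)(t)=\delta\alpha(t)+(1-\delta)\sum_{\rho\in R}p(\rho)F_\rho(Q,t)+(1-\delta)\,[t\text{ is final}]\,Q(t). \tag{2}$$

A lower bound on the stopping probability is as good as its exact value. Suppose that $\delta\le\delta_*$ and $\delta\le1/2$, and put $c=\delta(1-\delta_*)/(\delta_*(1-\delta))\in[0,1]$. Obtain $G'$ from $G$ by multiplying all rule weights by $c$ and adding weight $1-c$ to each idle rule. Its kernel is $(1-c)\mathrm{Id}+cK$, so (1) gives
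$$P_{G,\delta_*}=P_{G',\delta}. \tag{3}$$
We may thus assume that $1/\delta$ is an integer and $\delta\le 1/2$.

We write $d$ for total variation distance and $\mathrm{KL}$ for relative entropy in natural logarithms. We use three standard facts [19]: $\mathrm{KL}$ is jointly convex; it does not increase when one Markov kernel is applied to both arguments; and $d\le\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).

## 3 Learning from Sentential Forms

### 3.1 The Probability of a Sentential Form

The factors $1/\nu(t)$ make the probability of a derivation depend on the order of its steps, so the usual inside algorithm does not apply. We first compute with an operator that lacks these factors.

For a term $u$, define the formal linear combination
$$\Delta u=\sum_v\Big((1-\delta)\sum_\rho p(\rho)\,u_{v,\rho}\;-\;u\Big).$$
Here $v$ ranges over the nonterminal nodes of $u$, $\rho$ ranges over the rules for the label of $v$, and $u_{v,\rho}$ is the result of applying $\rho$ at $v$. Extend $\Delta$ linearly, and let $c_h(u,w)$ be the coefficient of $w$ in $\Delta^hu$.

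**Lemma 1.** *Given a grammar with rational weights, $\delta$, a tree $t$, and $h$ in unary, one can compute $c_h(u,t)$ for all $u\in I$ in polynomial time.*

*Proof.* Let $n=|t|$. Call a term $w$ a *piece* if substituting trees for its variables can give a subtree of $t$. There are at most $(n+1)^{r+1}$ pieces. For $k\le r$, a piece has at most $n^k$ factorizations $w=w_0[w_1,\dots,w_k]$ with $w_0$ a $k$-stub, and all the $w_i$ are again pieces.

We tabulate $c_h(u,w)$ for all pieces $w$ and all $u$ that are symbols of $V$, or subterms of initial trees or right-hand sides. We have $c_0(u,w)=[u=w]$. If $u$ is a variable or a terminal symbol, then $c_h(u,w)=0$ for $h\ge1$. For a nonterminal $A$,
$$c_{h+1}(A,w)=(1-\delta)\sum_{\rho=(A\to s)}p(\rho)\,c_h(s,w)-c_h(A,w).$$

Consider any other $u=f(u_1,\dots,u_k)$. Each of its nonterminal nodes lies in exactly one of $f,u_1,\dots,u_k$, and rules neither copy nor delete arguments. Thus $\Delta$ obeys the product rule with respect to substitution, and Leibniz's formula gives
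$$c_h(u,w)=\sum_{w=w_0[w_1,\dots,w_k]}\ \sum_{h_0+\dots+h_k=h}\binom{h}{h_0,\dots,h_k}\,c_{h_0}(f,w_0)\prod_{i=1}^kc_{h_i}(u_i,w_i).$$
This sum has polynomially many terms because $k\le r$. We fill the table by increasing $h$. For each $h$ we treat variables and symbols first, and then the other terms by increasing size.

It remains to bound the numbers. Since $\Delta$ never decreases size, only terms of size at most $n$ contribute. For such a term $u$, the coefficients of $\Delta u$ have absolute values summing to at most $2n$. Hence $|c_h(u,w)|\le(2n)^h$. If $a$ is a common denominator of the numbers $(1-\delta)p(\rho)$, then $a^hc_h(u,w)$ is an integer. All entries therefore have polynomial length. □

**Lemma 2.** *Given a grammar $G$ with rational weights, $\delta$, a tree $t$ and $q\in\mathbb N$, one can decide whether $P_{G,\delta}(t)>0$ and compute it with relative error at most $2^{-q}$. The time is polynomial in the input length, $q$ and $1/\delta$.*

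*Proof.* Write $P=P_{G,\delta}$ and $n=|t|$, and suppose first that $t$ is not final. We use Jensen's uniformization method [20].

Let $U$ be the set of non-final trees of size at most $n$. No step enters $U$ from outside. Restricting all vectors and matrices to $U$, we obtain from (1) that
$$P\,(\mathrm{Id}-(1-\delta)K)=\delta\alpha.$$
Let $\Lambda$ be the diagonal matrix with entries $\nu(u)$, and put
$$B=\mathrm{Id}-\tfrac1n\Lambda\,(\mathrm{Id}-(1-\delta)K).$$
Since $1\le\nu(u)\le n$ on $U$, the matrix $B$ is nonnegative with row sums at most $1-\delta/n$. Hence $(\mathrm{Id}-(1-\delta)K)^{-1}=\frac1n\sum_{i\ge0}B^i\Lambda$, and
$$P(t)=\frac{\delta\,\nu(t)}{n}\sum_{i\ge0}(\alpha B^i)(t).$$
The terms with $i\ge i_0$ contribute at most $n\exp(-\delta i_0/n)$. Moreover, $B$ is the restriction of $\mathrm{Id}+\Delta/n$ to $U$, so
$$(\alpha B^i)(t)=\sum_{h=0}^i\binom ih n^{-h}\sum_{u\in I}\alpha(u)\,c_h(u,t).$$
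By Lemma 1 we can therefore compute $P(t)$ to any polynomial number of binary places.

Next we bound $P(t)$ from below when it is positive. Take a shortest derivation of $t$ that uses only positive weights. By the potential, it has at most $2n$ non-chain steps. Regard a chain step as relabelling a node and permuting its children. Then every node that ever exists either survives in $t$ or is consumed by a non-chain step, so there are at most $3n$ nodes. Each undergoes at most $|N|\,r!$ chain steps, since otherwise a cycle could be cut out. The derivation thus has length at most $\ell=2n+3n|N|\,r!$. If $\beta$ is the least positive weight in $G$, then
$$P(t)\ge\delta\beta\,(\beta/2n)^{\ell}.$$
Polynomially many binary places therefore suffice both for the zero test and for the relative error.

Finally, if $t$ is final, then (2) gives
$$P(t)=\alpha(t)+\frac{1-\delta}{\delta}\sum_\rho p(\rho)F_\rho(P,t). \tag{4}$$
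Apart from $\alpha(t)$, this is a nonnegative combination of polynomially many values at non-final trees of size at most $n$. □

In particular, membership in $\mathcal S(G)$ is decidable in polynomial time: add the idle rules and use uniform weights.

### 3.2 Learning from Random Positive Examples

Let $G_*$ be the target, with arbitrary real weights. The learner is given $\Sigma$, $N$, a bound $b\ge\|G_*\|$, the number $\delta$ and an accuracy $\varepsilon$, which we take to be the reciprocal of an integer. It draws independent examples from $P_*=P_{G_*,\delta}$.

The learner begins with a sample $D$ of $m$ trees, of total size $\|D\|$. From it, it forms blocks of *candidates*:

- one block of initial trees, consisting of the trees in $D$;
- one block for each $A\in N$, consisting of the idle rule for $A$ and all rules $A\to s$ where $s$ is a substub of a tree in $D$, has as many variables as $A$ has arguments, and satisfies $|s|\ge1$.

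Let $M$ be the number of candidates. Let $\Theta\subseteq\mathbb R^M$ be the set of vectors that form a probability distribution on each block. Each $\theta\in\Theta$ is a weighted grammar, with distribution $P_\theta$ and map $\Phi_\theta$. Let $\theta_1$ be uniform on each block. Put
$$\mu=\frac{\delta\varepsilon^2}{64},\qquad \kappa=\frac{\mu}{M},\qquad \eta=\frac{\mu\kappa^2}{4},\qquad T=\Big\lceil\frac{M}{\eta\mu}\Big\rceil,\qquad Z=\frac{4b}{\varepsilon\delta}.$$
Let $\Theta_\kappa$ consist of the $\theta\in\Theta$ whose coordinates are all at least $\kappa$. The sample size $m$ is chosen in advance so that
$$\frac Zm\Big(1+\ln\frac{(r+3)\,b\,(Zm)^{r+1}}{\mu}\Big)\le\mu . \tag{5}$$
Some $m=O((Z/\mu)\log(Z/\mu))$ satisfies this.

For $\theta\in\Theta_\kappa$ and $Q=P_\theta$, we define the *last-step score* $g(\theta,t)\in\mathbb R^M$. It is zero if $Q(t)=0$. Otherwise its coordinates at an initial tree $u$ and at a rule $\rho$ are
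$$g_u=\frac{\delta\,[u=t]}{Q(t)},\qquad g_\rho=\frac{(1-\delta)F_\rho(Q,t)}{Q(t)} .$$
Thus $\theta_\rho g_\rho$ is the conditional probability, under the hypothesis, that the last step of a run ending in $t$ used $\rho$. By (2) we have $\langle g,\theta\rangle\le1$, and so $\|g\|_1\le1/\kappa$.

**Algorithm 1.** Learning from random sentential forms

> **Data:** independent examples from $P_*$
> **Result:** a weighted grammar
>
> 1. Draw $m$ examples, forming $D$. If $\|D\|>Zm$, output an arbitrary weighted grammar and stop.
> 2. Form the candidates and $\theta_1$.
> 3. For $i=1,\dots,T$:
>    - draw a new example $t_i$;
>    - compute a vector $\hat g_i$ of integer multiples of $\kappa$ that is within $\kappa$ of $g(\theta_i,t_i)$ in every coordinate;
>    - let $\theta_{i+1}$ be the Euclidean projection of $\theta_i+\eta\hat g_i$ onto $\Theta_\kappa$.
> 4. Output $\theta_i$ for a uniformly random $i\in\{1,\dots,T\}$.

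For the next two lemmas, fix $\theta\in\Theta_\kappa$ and $Q=P_\theta$. For $\theta'\in\Theta$ put
$$S_{\theta'}(t)=\frac{\Phi_{\theta'}(Q)(t)}{Q(t)}$$
if $Q(t)>0$, and $S_{\theta'}(t)=0$ otherwise. By (2), $S_{\theta'}(t)$ is nonnegative and affine in $\theta'$. Since $\Phi_\theta(Q)=Q$,
$$\langle g(\theta,t),\theta'-\theta\rangle\ge S_{\theta'}(t)-1, \tag{6}$$
with equality when $Q(t)>0$. Since $\theta'\le\theta/\kappa$ in every coordinate, we also have $S_{\theta'}\le1/\kappa$.

**Lemma 3.** *Let $\theta^\circ\in\Theta$ and $P^\circ=P_{\theta^\circ}$. Then $\mathrm{KL}(P^\circ\|Q)$ is finite, and*
$$\mathbb E_{t\sim P^\circ}\ln S_{\theta^\circ}(t)\ \ge\ \delta\,\mathrm{KL}(P^\circ\|Q).$$

*Proof.* A run of $J$ steps is at most $\kappa^{-(J+1)}$ times as likely under $\theta^\circ$ as under $\theta$, and $\mathbb E(J+1)=1/\delta$. Passing from runs to their last trees gives $\mathrm{KL}(P^\circ\|Q)\le\delta^{-1}\ln(1/\kappa)$.

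Let $\alpha^\circ$ and $K^\circ$ belong to $\theta^\circ$. Using (1), then convexity, and then monotonicity under kernels, we get
$$\begin{aligned}
\mathrm{KL}\big(P^\circ\,\|\,\Phi_{\theta^\circ}(Q)\big)
&=\mathrm{KL}\big(\delta\alpha^\circ+(1-\delta)P^\circ K^\circ\ \big\|\ \delta\alpha^\circ+(1-\delta)QK^\circ\big)\\
&\le(1-\delta)\,\mathrm{KL}(P^\circ K^\circ\|QK^\circ)\\
&\le(1-\delta)\,\mathrm{KL}(P^\circ\|Q).
\end{aligned}$$
The expectation in the statement equals $\mathrm{KL}(P^\circ\|Q)-\mathrm{KL}(P^\circ\|\Phi_{\theta^\circ}(Q))$, and the claim follows. □

The sample $D$ may miss rare rules, so $P_*$ need not have the form $P_{\theta^\circ}$. Enlarging $D$ reduces the discrepancy but also increases $1/\kappa$. It is therefore essential that the error term in the next lemma depends on $1/\kappa$ only logarithmically.

**Lemma 4.** *Let $\theta^\circ\in\Theta$ and $P^\circ=P_{\theta^\circ}$, and suppose that $d(P_*,P^\circ)\le\zeta$. Put $\theta^+=(1-\mu)\theta^\circ+\mu\theta_1$ and $C=1+\ln(1/\kappa)$. Then $\theta^+\in\Theta_\kappa$, and*
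$$\mathbb E_{t\sim P_*}\langle g(\theta,t),\theta^+-\theta\rangle\ \ge\ \frac\delta2\,\mathrm{KL}(P^\circ\|Q)-\mu-C\zeta .$$

*Proof.* Every coordinate of $\theta_1$ is at least $1/M$, so $\theta^+\in\Theta_\kappa$.

Write $S=S_{\theta^\circ}$. For $0<x\le1/\kappa$ we have $\min(x,C)\ge1+\ln x$. The function $\min(S,C)$ takes values in $[0,C]$. Hence, by Lemma 3,
$$\mathbb E_{P_*}S\ \ge\ \mathbb E_{P_*}\min(S,C)\ \ge\ \mathbb E_{P^\circ}\min(S,C)-C\zeta\ \ge\ 1+\delta\,\mathrm{KL}(P^\circ\|Q)-C\zeta .$$
Since $S_{\theta'}$ is affine in $\theta'$ and nonnegative, $S_{\theta^+}\ge(1-\mu)S$. Now apply (6) and use $\mu\le1/2$. □

**Lemma 5.** *There are $\theta^\circ\in\Theta$ and $\zeta\ge0$, depending only on $G_*$ and $D$, such that $d(P_*,P_{\theta^\circ})\le\zeta$ and $\mathbb E\,\zeta\le b/(\delta m)$.*

*Proof.* Call the initial trees and non-idle rules of $G_*$ its *elements*. There are at most $b$ of them. Let $a_y$ be the expected number of times a run uses the element $y$.

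One example makes $y$ a candidate with probability at least $\delta a_y$. If $y$ is an initial tree, the run starts with $y$ and stops at once with probability $\delta a_y$. If $y$ is a rule, the probability that the last step uses $y$ is
$$\sum_{j\ge1}\Pr[J=j,\ \text{step }j\text{ uses }y]=\delta\sum_{j\ge1}\Pr[J\ge j,\ \text{step }j\text{ uses }y]=\delta a_y .$$
In that event the right-hand side of $y$ is a substub of the example.

Let $\zeta$ be the sum of $a_y$ over the elements that are not candidates. Since $x(1-x)^m\le1/m$ on $[0,1]$,
$$\mathbb E\,\zeta\le\sum_ya_y(1-\delta a_y)^m\le\frac b{\delta m}.$$
Obtain $\theta^\circ$ from the weights of $G_*$ by moving the weight of each missing element to some candidate in the corresponding block. Runs of $G_*$ and $\theta^\circ$ can be coupled to agree unless the run of $G_*$ uses a missing element. This has probability at most $\zeta$. □

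**Theorem 1.** *Fix $r$. Let $G_*$ be any weighted non-erasing $r$-SCFTG and let $\delta_*>0$. Suppose that Algorithm 1 is given $\Sigma$, $N$, bounds $b\ge\|G_*\|$ and $\delta\le\delta_*$, an accuracy $\varepsilon$, and independent examples from $P_{G_*,\delta_*}$. Then it outputs a weighted non-erasing $r$-SCFTG $H$ with*
$$\mathbb E\,d(P_{G_*,\delta_*},P_{H,\delta})\le\varepsilon .$$
*The number of examples and the expected running time are polynomial in $b$, $1/\delta$ and $1/\varepsilon$.*

*Proof.* By (3) we may assume that $\delta_*=\delta$.

*The first sample.* An example has size at most $b(J+1)$, so $\mathbb E\|D\|\le mb/\delta$. By Lemma 5 and Markov's inequality, with probability at least $1-\varepsilon/2$ we have both $\|D\|\le Zm$ and $\zeta\le Z/m$. Fix such a $D$. Then $M\le(r+3)b(Zm)^{r+1}$, and (5) gives $C\zeta\le\mu$. Take $\theta^\circ$ from Lemma 5, and $P^\circ$ and $\theta^+$ from Lemma 4.

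*The updates.* We use the argument of [15]. Projection onto the convex set $\Theta_\kappa$ does not increase the distance to $\theta^+$, so
$$\|\theta_{i+1}-\theta^+\|_2^2\le\|\theta_i-\theta^+\|_2^2-2\eta\langle\hat g_i,\theta^+-\theta_i\rangle+\eta^2\|\hat g_i\|_2^2 .$$
We have $\|\theta_1-\theta^+\|_2^2\le M$ and $\|\hat g_i\|_2\le1/\kappa+M\kappa\le2/\kappa$. Summing over $i$ gives
$$\frac1T\sum_{i=1}^T\langle\hat g_i,\theta^+-\theta_i\rangle\le\frac M{2\eta T}+\frac{2\eta}{\kappa^2}\le\mu .$$
Replacing $\hat g_i$ by $g(\theta_i,t_i)$ changes each inner product by at most $M\kappa=\mu$. The example $t_i$ is independent of $\theta_i$, so Lemma 4 yields
$$\frac\delta2\cdot\frac1T\sum_{i=1}^T\mathbb E\,\mathrm{KL}(P^\circ\|P_{\theta_i})-2\mu\le2\mu .$$
Thus $\mathbb E\,\mathrm{KL}(P^\circ\|P_{H,\delta})\le8\mu/\delta=\varepsilon^2/8$. Pinsker's inequality and the concavity of the square root give $\mathbb E\,d(P^\circ,P_{H,\delta})\le\varepsilon/4$. Adding $\zeta\le\mu\le\varepsilon/4$, and $\varepsilon/2$ for the excluded samples $D$, proves the error bound.

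*Efficiency.* The numbers $m$, $M$ and $T$ are polynomial. Each coordinate of $g$ is at most $1/\kappa$, so Lemma 2 computes $\hat g_i$ in polynomial time. On each block the projection has the form $z_y\mapsto\max(z_y-c,\kappa)$, where $c$ is found by sorting. It multiplies the common denominator of the block by at most $M$, so all $\theta_i$ have polynomial length. Finally, $\mathbb E|t_i|^k\le k!\,(b/\delta)^k$ for every $k$. Hence the expected time is polynomial. □

To obtain error at most $\varepsilon$ with probability $1-\gamma$, run the algorithm with accuracy $\varepsilon\gamma$.

The theorem also applies to the ordinary distribution of a probabilistic grammar. For final $t$, let $P^\infty_G(t)=\lim_j(\alpha K^j)(t)$, and assign any remaining mass to non-termination. The probabilities of the possible orders of a complete derivation tree sum to one. So $P_G^\infty(t)$ is the usual sum, over the derivation trees of $t$, of the product of their weights.

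**Corollary 1.** *Suppose that complete derivations of $G_*$ take at most $\ell$ steps in expectation, where $\ell\ge2$ is an integer. Let the examples be drawn with stopping probability $\delta=\varepsilon/\ell$. Then an example is non-final with probability at most $\varepsilon$, and Algorithm 1 finds $H$ with $\mathbb E\,d(P^\infty_{G_*},P^\infty_H)\le2\varepsilon$ in expected time polynomial in $b$, $\ell$ and $1/\varepsilon$.*

*Proof.* A derivation of length $j$ is interrupted with probability $1-(1-\delta)^j\le\delta j$, which gives the first claim. For every $G$ and every final $t$, the sequence $(\alpha K^j)(t)$ is nondecreasing, so $P^\infty_G(t)\ge P_{G,\delta}(t)$. Hence
$$\sum_{t\text{ final}}\min\big(P^\infty_{G_*}(t),P^\infty_H(t)\big)\ge1-\varepsilon-d(P_{G_*,\delta},P_{H,\delta}),$$
and Theorem 1 applies. □

This includes all probabilistic context-free string grammars without empty right-hand sides whose expected derivation length is polynomial. In particular it includes the noisy parity automata, which are believed to be hard to learn from their final strings alone [10].

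### 3.3 Learning from Queries

Now let $G_*=\langle\Sigma,N,I_*,R_*\rangle$ have no chain rules. The learner knows $\Sigma$ and $N$. A membership query asks whether a tree belongs to $\mathcal S(G_*)$. An equivalence query on $H$ is either accepted or answered with a counterexample.

We allow the teacher to compare either $\mathcal S(H)$ with $\mathcal S(G_*)$, or just $\mathcal L(H)$ with $\mathcal L(G_*)$. In both cases a counterexample belongs to exactly one of $\mathcal S(H)$ and $\mathcal S(G_*)$, and the learner uses nothing else about it.

**Algorithm 2.** Learning from queries

> **Data:** membership and equivalence oracles
> **Result:** a grammar $H=\langle\Sigma,N,I,R\rangle$
>
> Start with $I=R=\varnothing$. While the equivalence query on $H$ returns a counterexample $t$, do one of the following.
>
> 1. If $t\in\mathcal S(G_*)$:
>    - as long as some $t'\in\mathcal S(G_*)$ satisfies $t'\Rightarrow t$ by a rule of $R$, replace $t$ by $t'$;
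>    - add $t$ to $I$, and add to $R$ every non-chain rule whose right-hand side is a substub of $t$.
> 2. If $t\notin\mathcal S(G_*)$:
>    - find a derivation $t_0\Rightarrow\dots\Rightarrow t_k=t$ in $H$ with $t_0\in I$;
>    - find $i$ with $t_i\in\mathcal S(G_*)$ and $t_{i+1}\notin\mathcal S(G_*)$, and delete the rule used in that step.

**Lemma 6.** *Throughout the algorithm $I\subseteq\mathcal S(G_*)$, and no rule of $R_*$ is ever deleted.*

*Proof.* Only members of $\mathcal S(G_*)$ are added to $I$. Hence the index $i$ in Case 2 exists. Since $\mathcal S(G_*)$ is closed under the rules of $R_*$, the deleted rule is not one of them. □

**Lemma 7.** *Each execution of Case 1 adds a new member of $I_*$ to $I$ or a new member of $R_*$ to $R$.*

*Proof.* The replacements preserve $t\in\mathcal S(G_*)\setminus\mathcal S(H)$, because $t'\in\mathcal S(H)$ would imply $t\in\mathcal S(H)$. They decrease the potential, so they terminate. Consider the last $t$.

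If $t\in I_*$, it is new because $t\notin\mathcal S(H)$. Otherwise there is $t'\in\mathcal S(G_*)$ with $t'\Rightarrow t$ by some $\rho\in R_*$. As no further replacement is possible, $\rho\notin R$. The right-hand side of $\rho$ is a substub of $t$, so $\rho$ is added. □

**Theorem 2.** *Fix $r$. For every non-erasing $r$-SCFTG $G_*$ without chain rules, Algorithm 2 finds an accepted grammar using equivalence queries and membership queries on sentential forms. It receives at most $|I_*|+|R_*|$ positive counterexamples. Its running time is polynomial in $\|G_*\|$ and the size $n$ of the largest counterexample.*

*Proof.* Lemmas 6 and 7 bound the number of positive counterexamples. Each of them adds at most $|N|(r+1)n^{r+1}$ rules, and each negative counterexample deletes one. So there are polynomially many rounds.

Case 1 makes at most $2n$ replacements, each found with polynomially many membership queries. In Case 2, the derivation is found backwards by repeatedly choosing a predecessor in $\mathcal S(H)$ until a member of $I$ is reached. Membership in $\mathcal S(H)$ is decided by Lemma 2, and the derivation has at most $2n$ steps. □

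### 3.4 Tree Adjoining Grammars

An *unconstrained TAG* [9] consists of finitely many *initial* and *auxiliary* trees, together called *elementary*. They are ordered trees of arbitrary branching. Their inner nodes carry labels, and their leaves carry words or the empty string. The exception is that each auxiliary tree has one leaf below its root, the *foot*, which carries the root's label.

An auxiliary tree with root label $A$ may be *adjoined* at any node labelled $A$. It takes the place of that node, and the node's children become the children of the foot. The *derived trees* are the trees obtained from initial trees by any number of adjunctions.

**Example 2.** Take the initial tree $S(z)$ and the auxiliary trees
$$S(a,S^*),\qquad S(a,S(b,S^*)),\qquad S(b,S(a,S^*)),$$
where $*$ marks the foot. The derived trees are the right-branching combs that spell $wz$, where $w\in\{a,b\}^*$ has at least as many $a$'s as $b$'s. Indeed, any such $w$ reduces to a power of $a$ by deleting factors $ab$ and $ba$. The grammar is exponentially ambiguous. Its language is not substitutable, since it contains the combs for $z$, $az$ and $baz$ but not the comb for $bz$.

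Let $N$ be a set of labels, known to the learner, that includes the root labels of all elementary trees. The set of all labels will do. A *weighted* TAG has a distribution on its initial trees. For each $A\in N$, it also has a distribution on the auxiliary trees with root label $A$ together with the option of doing nothing. A step chooses a node with label in $N$ uniformly and acts according to that distribution. Runs are defined as in Definition 2.

**Theorem 3.**

1. *The class of all unconstrained TAGs is exactly learnable from membership and equivalence queries about derived trees. The time is polynomial in the sizes of the target and of the largest counterexample.*
2. *Every weighted unconstrained TAG is learnable to expected total variation distance $\varepsilon$ from the derived trees produced by independent runs. The learner is given a bound $b$ on the target's size and a lower bound $\delta$ on the stopping probability. Its expected time is polynomial in $b$, $1/\delta$ and $1/\varepsilon$.*

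*In both cases the hypotheses are unconstrained TAGs, and the degrees of the polynomials are absolute constants.*

*Proof.* Treat labels as unary symbols, and words and the empty string as constants. Add a binary terminal $\mathsf c$ and a constant $\mathsf{nil}$. Encode a node with label $A$ and subtrees $t_1,\dots,t_k$ as
$$A\big(\mathsf c(\bar t_1,\mathsf c(\bar t_2,\dots\mathsf c(\bar t_k,\mathsf{nil})\dots))\big),$$
where $\bar t_i$ encodes $t_i$. Encode a foot labelled $A$ as $A(x_1)$. Sizes grow by at most a constant factor.

Take $N$ as the set of nonterminals. Adjoining an auxiliary tree $\beta$ at a node labelled $A$ is then exactly an application of the non-chain rule $A\to\bar\beta$. Doing nothing is the idle rule. We obtain a $2$-SCFTG whose sentential forms are the encoded derived trees and whose runs are those of the TAG.

Apply Theorems 2 and 1, keeping only those candidate rules that are idle or have the form $A\to\bar\beta$ for an auxiliary tree $\beta$ with root label $A$. This restriction discards no rule of the target, so Lemmas 5 and 7 remain valid. The other arguments are unaffected. □

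The geometric distribution of the number of steps is not essential when that number can be read off the tree. Call a weighted unconstrained TAG *singly lexicalized* if every elementary tree contains exactly one word and the option of doing nothing has weight zero. Then $P_G^{(j)}=\alpha K^{j-1}$ is a distribution on the derived trees with exactly $j$ words.

**Theorem 4.** *Let $G_*$ be singly lexicalized and of size at most $b$. Suppose that examples are drawn independently from $\sum_j\pi_jP^{(j)}_{G_*}$, where $\pi$ is an unknown distribution with $\pi_j\ge\gamma$ for $1\le j\le L$. Given $b$, $L$ and $\varepsilon$, one can find a singly lexicalized $H$ with*
$$\mathbb E\sum_{j=1}^Ld\big(P^{(j)}_{G_*},P^{(j)}_H\big)\le\varepsilon$$
*in expected time polynomial in $b$, $L$, $1/\gamma$ and $1/\varepsilon$.*

*Proof.* Change Definition 2 by declaring the trees with at least $L$ words final. No other derived tree is final, since its root label is in $N$. Put $\delta=1/(L+1)$. For any singly lexicalized $G$, the last tree of a run then has distribution $\sum_{j\le L}w_jP_G^{(j)}$, where
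$$w_j=\delta(1-\delta)^{j-1}\quad(j<L),\qquad w_L=(1-\delta)^{L-1}.$$
Every $w_j$ is at least $\delta/3$. To sample this distribution for $G_*$, draw $j$ from $w$ and wait for an example with $j$ words. This takes at most $1/\gamma$ examples in expectation, and an example can be discarded after $O(bL)$ of its nodes have been read.

Run Algorithm 1 with accuracy $\varepsilon\delta/3$, keeping only candidates that encode elementary trees with exactly one word. In place of the idle rules, put one arbitrary tree of this kind into each block, including the initial block, so that no block is empty.

Lemma 2 still computes the probabilities. They are unchanged on trees with fewer than $L$ words, given by (4) on trees with $L$ words, and zero on trees with more. Equation (1) still holds, and (2) holds on all trees with at most $L$ words, which are the only trees where it is used. The proofs of Lemmas 3–5 and Theorem 1 therefore apply as they stand.

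Trees with different numbers of words are distinct. Hence the total variation distance bounded by Theorem 1 equals $\sum_jw_j\,d(P^{(j)}_{G_*},P^{(j)}_H)$. Dividing by $\delta/3$ gives the claim. □

## 4 Conclusion

We have shown that, at any fixed rank, sentential forms can take the place of distributional conditions in the learning of non-erasing SCFTGs. For unconstrained TAGs this information is already present in the derived trees. This gives polynomial-time learners for that entire class, in the direction proposed in [3].

The results have three limits. First, selective and obligatory adjoining constraints let a TAG simulate a nondeterministic automaton along a comb. So the query result does not extend to them, under the cryptographic assumptions of [11]. Substitution can be added by treating substitution nodes as nonterminals of rank zero, but trees with open substitution nodes must then count as data. Second, we learn a language or a distribution, and we do not claim to recover the target's own rules. Third, the results on positive data depend on the sampling process of Definition 2. They do not cover a treebank consisting only of completed trees from the stochastic TAG model of Resnik [21] and Schabes [22], in which every node makes one independent adjunction decision.

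We leave open whether unconstrained TAGs are learnable in polynomial time in that model when the decisions depend only on node labels. A further question is whether Corollary 1 holds when the order of rewriting is unknown. Lemmas 3 and 4 do not use the tree structure. To extend Theorem 1 to other formalisms, such as graph grammars, the remaining tasks are to enumerate the possible last steps and to prove an analogue of Lemma 2.

## References

[1] Clark, A., Eyraud, R.: Polynomial identification in the limit of substitutable context-free languages. Journal of Machine Learning Research 8, 1725–1745 (2007)

[2] Kanazawa, M.: Learning context-free grammars from positive data and membership queries. In: WoLLIC 2023. Springer (2023)

[3] Kasprzik, A., Yoshinaka, R.: Distributional learning of simple context-free tree grammars. In: ALT 2011. LNAI, vol. 6925, pp. 398–412. Springer (2011)

[4] Clark, A., Kanazawa, M., Kobele, G.M., Yoshinaka, R.: Distributional learning of some nonlinear tree grammars. Fundamenta Informaticae 146(4) (2016)

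[5] Shoudai, T., Matsumoto, S., Suzuki, Y., Uchida, T.: Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333 (2026)

[6] Costa Florêncio, C.: Learning tree adjoining grammars from structures and strings. In: ICGI 2012. PMLR, vol. 21, pp. 129–132 (2012)

[7] Clark, A.: Strong learning of probabilistic tree adjoining grammars. In: Proceedings of the Society for Computation in Linguistics (2021)

[8] Clark, A., Fijalkow, N.: Consistent unsupervised estimators for anchored PCFGs. Transactions of the Association for Computational Linguistics 8, 409–422 (2020)

[9] Joshi, A.K., Levy, L.S., Takahashi, M.: Tree adjunct grammars. Journal of Computer and System Sciences 10(1), 136–163 (1975)

[10] Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R.E., Sellie, L.: On the learnability of discrete distributions. In: STOC 1994, pp. 273–282 (1994)

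[11] Angluin, D., Kharitonov, M.: When won't membership queries help? Journal of Computer and System Sciences 50(2), 336–355 (1995)

[12] Sakakibara, Y.: Learning context-free grammars from structural data in polynomial time. Theoretical Computer Science 76, 223–242 (1990)

[13] Kasprzik, A.: A learning algorithm for multi-dimensional trees, or: Learning beyond context-freeness. In: ICGI 2008. Springer (2008)

[14] Angluin, D.: Learning k-bounded context-free grammars. Technical Report YALEU/DCS/RR-557, Yale University (1987)

[15] Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML 2003, pp. 928–936 (2003)

[16] Steinhardt, J., Liang, P.: Learning fast-mixing models for structured prediction. In: ICML 2015. arXiv:1502.06668 (2015)

[17] Shapiro, E.Y.: Algorithmic Program Debugging. MIT Press (1983)

[18] Maurer, H.A., Salomaa, A., Wood, D.: Pure grammars. Information and Control 44(1), 47–72 (1980)

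[19] Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

[20] Jensen, A.: Markoff chains as an aid in the study of Markoff processes. Skandinavisk Aktuarietidskrift 36, 87–91 (1953)

[21] Resnik, P.: Probabilistic tree-adjoining grammar as a framework for statistical natural language processing. In: COLING 1992 (1992)

[22] Schabes, Y.: Stochastic lexicalized tree-adjoining grammars. In: COLING 1992 (1992)
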